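# On the Target-kernel Alignment Bound: an Elementary Proof by a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main theorem of Wang, He, Wang & Wang (2024). That theorem bounds, with high probability, the error of the spectrally truncated kernel-based method (TKM) for any convex and locally Lipschitz loss, and it contains the bound for the standard kernel-based method (KM). Its original proof uses symmetrization, Gaussian contraction and Talagrand's concentration inequality. We replace all three by one elementary induction over the observations, and then locate the estimator by a single inequality on an ellipsoid. No result from empirical process theory is used, no assumption is added, and the confidence factor $\log\iota^{-1}$ improves to $\sqrt{\log(2/\iota)}$. The saturation-free learning rate and a matching minimax lower bound are also derived.

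## 1 Introduction

The accuracy of a kernel-based method depends on the size of the reproducing kernel Hilbert space (RKHS) and on the alignment of the target with the leading eigenvectors of the kernel matrix. Ridge regularization profits from alignment only up to a threshold, a limitation called the **saturation effect** (Bauer et al., 2007). For the squared loss, Amini et al. (2022) used the closed form of the estimator to show that spectral truncation removes this limitation. Wang et al. (2024) extended the conclusion to convex, locally Lipschitz losses. Their main result is their Theorem 4.2, from which all their upper bounds follow.

For a general loss there is no closed form, and the empirical risk must be controlled uniformly near the target. In this paper we obtain this control directly. The key observation is that, once the other observations are fixed, the supremum of the empirical process is bounded in terms of the last loss function *at one fixed point*. The last observation then enters only through a bounded, centered real random variable.

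### 1.1 Contributions

Our contribution is the proof, and it has three parts.

(i) We prove a Hoeffding inequality for suprema of sums of random Lipschitz functions (Lemma A.1), using only convexity and Markov's inequality.

(ii) We deduce the bounds for TKM and KM from one application of this lemma, treating all alignment levels and both error measures together.

(iii) We derive the rate under polynomial decay and add a short volume argument for the lower bound.

### 1.2 Related Work

The truncated estimator is due to Amini (2021) and Amini et al. (2022). The theorem, and the idea of comparing the estimator with the spectral projection of the target, are due to Wang et al. (2024), whose proof is the only published one we know. They also localize by convexity, a classical device (van de Geer, 2002). The norm defining our ellipsoid and the associated effective dimension are standard (Caponnetto & De Vito, 2007). Most recently, Kalogridis (2026) used the population version of this norm, with symmetrization and contraction, to obtain rates for untruncated M-estimators under random design.

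Up to constants, Lemma A.1 also follows from symmetrization, contraction (Ledoux & Talagrand, 1991, Theorem 4.12) and bounded differences (McDiarmid, 1989). What we add is the direct proof through the pointwise bound (10). Replacing one summand at a time is borrowed from proofs of the contraction inequality, the chord bound from Hoeffding (1963), and the hyperbolic cosine of a norm from Pinelis (1994). Khribch & Chérief-Abdellatif (2026) give a related contraction principle without symmetrization for centered scalar coefficients.

## 2 Preliminaries

**Background on RKHS.** Let $\mathcal H_K$ be the RKHS of a kernel $K\le\kappa^2$, so that $|f(\mathbf x)|\le\kappa\|f\|_K$. The covariates $\mathbf x_1,\dots,\mathbf x_n$ are fixed, and $\langle f,g\rangle_n=\frac1n\sum_i f(\mathbf x_i)g(\mathbf x_i)$. As in Wang et al. (2024), the matrix $\mathbf K=\{\frac1nK(\mathbf x_i,\mathbf x_j)\}$ is positive definite. Denote its eigenvalues by $\mu_1\ge\dots\ge\mu_n>0$ and its orthonormal eigenvectors by $\mathbf u_j=(u_{j1},\dots,u_{jn})^\top$. The functions $\psi_j=(\mu_j\sqrt n)^{-1}\sum_i u_{ji}K(\cdot,\mathbf x_i)$ are the minimum-norm interpolants of the values $\psi_j(\mathbf x_i)=\sqrt n\,u_{ji}$. By orthonormality and the reproducing property,

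$$\langle\psi_j,\psi_k\rangle_n=\mathrm I_{\{j=k\}},\qquad \langle f,\psi_j\rangle_K=\mu_j^{-1}\langle f,\psi_j\rangle_n\quad\text{for } f\in\mathcal H_K. \tag{1}$$

**Problem setup.** The responses $Y_1,\dots,Y_n\in\mathcal Y$ are independent. The loss $L\ge0$ is convex in its second argument. It is also locally Lipschitz: for each $t>0$ there is $M_{L,t}>0$ such that

$$|L(y,f(\mathbf x))-L(y,g(\mathbf x))|\le M_{L,t}|f(\mathbf x)-g(\mathbf x)|$$

for all $y\in\mathcal Y$ and all $\mathbf x$ whenever $\|f\|_K,\|g\|_K\le t$. Write $\widehat{\mathcal E}(f)=\frac1n\sum_iL(Y_i,f(\mathbf x_i))$ and $\mathcal E(f)=\mathbb E\,\widehat{\mathcal E}(f)$. The target $f^*\in\mathcal H_K$ minimizes $\mathcal E$, and its alignment scores are $\xi_j^*=\langle f^*,\psi_j\rangle_n$.

## 3 Standard Kernel-based Method

For $\lambda>0$, the KM estimator is

$$\widehat f_\lambda=\operatorname*{argmin}_{f\in\mathcal H_K}\big\{\widehat{\mathcal E}(f)+\lambda\|f\|_K^2\big\}.$$

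### 3.1 Technical Assumptions

We use the two assumptions of Wang et al. (2024).

**Assumption 3.1.** For some constants $0<c_0\le c_0'$ and $b>0$, every $f\in\mathcal H_K$ with $\|f-f^*\|_n^2\le b$ satisfies

$$c_0\|f-f^*\|_n^2\le\mathcal E(f)-\mathcal E(f^*)\le c_0'\|f-f^*\|_n^2.$$

**Assumption 3.2.** For some constants $\gamma\ge\frac12$ and $u>0$, we have $\sum_{j=1}^n\xi_j^{*2}\mu_j^{-2\gamma}\le u^2$.

Throughout, we set

$$\eta=\min\{\gamma,1\},\quad a=u+\|f^*\|_K,\quad \bar c=\min\{c_0,1\},\quad A=\frac{2(a+c_0')}{\bar c},\quad M=M_{L,a+A}.$$

Under the normalization $\mu_1\le1$ adopted in the original proof, one may take $a=u$.

### 3.2 The Upper Bound for Standard Kernel-based Method

Given $\iota\in(0,1)$, fix any number

$$q\ge M\sqrt{8\log(2/\iota)}.$$

For $1\le r\le n$, the kernel complexity is $R_r(\delta)=\big(\frac1n\sum_{j\le r}\min\{\delta^2,\mu_j\}\big)^{1/2}$. The critical radius $\delta_{n,r}$ is the least $\delta>0$ with

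$$qR_r(\delta)\le\frac{c_0}{2}\delta^{2\eta+1}. \tag{2}$$

It exists and gives equality in (2), since $R_r(\delta)/\delta$ is positive, continuous and nonincreasing. Wang et al. (2024) take $q$ to be a large multiple of $\log\iota^{-1}$; see Section 5.1.

**Theorem 3.3.** *Let Assumption 3.2 and the first inequality of Assumption 3.1 hold, with $c_0'$ replaced by $c_0$ in the definition of $A$. If $\iota\in(0,1)$ and $\delta_{n,n}^2\le\lambda\le1$, then with probability at least $1-\iota$,*

$$\max\big\{\|\widehat f_\lambda-f^*\|_n^2,\ \mathcal E(\widehat f_\lambda)-\mathcal E(f^*)\big\}\le C\big(\delta_{n,n}^{4\eta}+\lambda^{2\eta}\big).$$

This is the case $r=n$ of the next theorem, and the two are proved together.

## 4 Truncated Kernel-based Method

Let $\mathcal H_{K_r}=\operatorname{span}\{\psi_1,\dots,\psi_r\}$. By (1), $\|\sum_{j\le r}h_j\psi_j\|_K^2=\sum_{j\le r}h_j^2/\mu_j$, so the truncated RKHS norm of Wang et al. (2024) is the restriction of $\|\cdot\|_K$. The TKM estimator and its approximation bias are

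$$\widehat f_{\lambda,r}=\operatorname*{argmin}_{f\in\mathcal H_{K_r}}\big\{\widehat{\mathcal E}(f)+\lambda\|f\|_K^2\big\},\qquad B_r=\sum_{j=r+1}^n\xi_j^{*2}.$$

### 4.1 The Upper Bound for Truncated Kernel-based Method

The following is the main theorem.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold. If $\iota\in(0,1)$ and $\max\{\delta_{n,r}^2,B_r\}\le\lambda\le1$, then with probability at least $1-\iota$,*

$$\max\big\{\|\widehat f_{\lambda,r}-f^*\|_n^2,\ \mathcal E(\widehat f_{\lambda,r})-\mathcal E(f^*)\big\}\le C\big(\delta_{n,r}^{4\eta}+\lambda^{2\eta}+B_r\big).$$

*The constant $C$ depends only on $a,b,c_0,c_0',\kappa$ and the Lipschitz constants of $L$. In particular, it does not depend on $n,r,\gamma,\lambda$ or $\iota$.*

Appendix A contains the proof. For polynomially decaying eigenvalues, the theorem gives an explicit rate.

**Corollary 4.2.** *Let Assumptions 3.1 and 3.2 hold, and let $\mu_j\le c_1j^{-\alpha}$ with $\alpha>1$. Put $N=(n/q^2)^{1/(2\gamma\alpha+1)}$ and $\lambda=C_1N^{-\alpha\max\{\gamma,1\}}$, where $C_1\ge1$ is a sufficiently large constant. Take $r=n$ if $\gamma\le1$, and $r=\min\{n,\lceil N\rceil\}$ if $\gamma>1$. Then with probability at least $1-\iota$,*

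$$\max\big\{\|\widehat f_{\lambda,r}-f^*\|_n^2,\ \mathcal E(\widehat f_{\lambda,r})-\mathcal E(f^*)\big\}\le C\Big(\frac{q^2}{n}\Big)^{\frac{2\gamma\alpha}{2\gamma\alpha+1}},$$

*where $C$ and $C_1$ do not depend on $n$ or $\iota$.*

The exponent keeps increasing for $\gamma>1$, so TKM does not saturate. The smallest admissible $q$ replaces the factor $(\log\iota^{-1})^2$ of the original rate by $\log(2/\iota)$.

### 4.2 Minimax Lower Bound

Let $Y_i=f^*(\mathbf x_i)+\varepsilon_i$ with independent standard normal errors, and let $\mathcal F$ be the set of targets in $\mathcal H_K$ satisfying Assumption 3.2 with given $\gamma$ and $u$.

**Proposition 4.3.** *For every estimator $\widetilde f$ and every $1\le k\le n$,*

$$\sup_{f^*\in\mathcal F}\mathbb P\Big(\|\widetilde f-f^*\|_n^2\ge\tfrac1{100}\min\{k/n,\ u^2\mu_k^{2\gamma}\}\Big)\ge\frac12.$$

If $\mu_j\asymp j^{-\alpha}$, the choice $k=\lceil n^{1/(2\gamma\alpha+1)}\rceil$ matches the rate in Corollary 4.2. Appendix B contains the proof, which is independent of Theorem 4.1.

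## 5 Discussions and Conclusion

### 5.1 Comparison and Discussions

Our proof differs from that of Wang et al. (2024) in three respects.

(a) They control a normalized empirical process by symmetrization, Gaussian contraction, envelope and variance estimates, and Talagrand's inequality. Even the shorter route of Section 1.2 needs three general inequalities, two of which have their own induction over the sample. Lemma A.1 is proved from first principles by one induction.

(b) They localize on an intersection of two balls, which gives two boundary cases, and treat the penalty by an operator Young inequality. We use one ellipsoid and the scalar bound $t^{2-2\eta}\le1+t$.

(c) They pass from $f^*$ to its projection by triangle inequalities. We use the exact identity (3).

**The confidence factor.** The original statement has $q=C'\log\iota^{-1}$ for a large constant $C'$. This choice is admissible in Theorem 4.1 for all $\iota\le\frac12$ once $C'\ge5M$. For any fixed $\iota_0<1$, it is admissible for all $\iota\le\iota_0$ after enlarging $C'$.

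Nothing is lost here, because with that choice of $q$ the constants cannot be uniform as $\iota\to1$. Take $n=1$, $K\equiv1$, the squared loss and a uniform random sign $Y_1$. Then $f^*=0$, and $\widehat f_{\lambda,1}=Y_1/(1+\lambda)$ always has squared error at least $\frac14$ for $\lambda\le1$. Yet the bound with $\lambda=\delta_{1,1}^2$ would tend to zero as $\iota\to1$.

### 5.2 Conclusion and Future Work

The target-kernel alignment bound follows from convexity, the Cauchy–Schwarz inequality and Markov's inequality. The fixed design matters, since it makes the vectors in Lemma A.1 deterministic. We leave open whether an equally short induction handles the random design.

## Appendix

Section A proves the upper bounds and Section B proves the lower bound. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product.

## A Proof of the Upper Bounds

### A.1 Error Analysis

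Let $f_r=\sum_{j\le r}\xi_j^*\psi_j$. The function $f_n$ agrees with $f^*$ at every design point, so (1) gives

$$\|f_r+h-f^*\|_n^2=\|h\|_n^2+B_r\qquad\text{for all }h\in\mathcal H_{K_r}. \tag{3}$$

We also have

$$\|f_r\|_K^2=\sum_{j\le r}\xi_j^{*2}\mu_j^{-1}\le a^2,\qquad\sum_{j\le r}\xi_j^{*2}\mu_j^{-2\eta}\le a^2. \tag{4}$$

Indeed, in either sum the terms with $\mu_j\le1$ contribute at most $u^2$, by Assumption 3.2. The other terms, if any, contribute at most $\sum_j\xi_j^{*2}/\mu_j\le\|f^*\|_K^2$, by Bessel's inequality for the orthonormal system $\{\sqrt{\mu_j}\,\psi_j\}$ in $\mathcal H_K$.

### A.2 Proof of Theorems 4.1 and 3.3

The only probabilistic ingredient is the following lemma, proved in Section A.2.1.

**Lemma A.1.** *Let $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^r$ with $\sigma^2=\sum_i|\mathbf v_i|^2>0$. Let $\phi_i:[-|\mathbf v_i|,|\mathbf v_i|]\to\mathbb R$ be independent random $1$-Lipschitz functions with $\phi_i(0)=0$ and $\mathbb E\phi_i(t)=0$ for every $t$. Then with probability at least $1-\iota$,*

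$$\max_{|\mathbf z|\le1}\sum_{i=1}^n\phi_i(\langle\mathbf v_i,\mathbf z\rangle)\le\sigma\sqrt{2\log(2/\iota)}.$$

*Proof of Theorem 4.1.* Put $\delta=\delta_{n,r}$, $s=\max\{\lambda^\eta,\sqrt{B_r}\}$ and $\rho=As$. The hypotheses give $\delta^{2\eta}\le s\le\sqrt\lambda$. It suffices to bound both errors by $Cs^2$. We first assume $s^2\le s_0^2:=b/(A^2+1)$, and treat larger $s$ at the end.

Consider the ellipsoid

$$\mathcal G=\big\{h\in\mathcal H_{K_r}:\ \|h\|_n^2+\lambda\|h\|_K^2\le\rho^2\big\}.$$

By (3) and (4), every $h\in\mathcal G$ satisfies

$$\|f_r+h\|_K\le a+A,\qquad\|f_r+h-f^*\|_n^2\le(A^2+1)s^2\le b. \tag{5}$$

Hence the Lipschitz constant $M$ and Assumption 3.1 both apply on $f_r+\mathcal G$.

**Bounding the noise.** Let $w_j=\mu_j/(\mu_j+\lambda)\le\min\{1,\mu_j/\delta^2\}$. The elements of $\mathcal G$ are exactly the functions $h=\rho\sum_{j\le r}z_j\sqrt{w_j}\,\psi_j$ with $|\mathbf z|\le1$. Thus $h(\mathbf x_i)=\langle\mathbf v_i,\mathbf z\rangle$ with $\mathbf v_i=\rho\big(\sqrt{w_j}\,\psi_j(\mathbf x_i)\big)_{j\le r}$, and by (1),

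$$\sigma^2=\sum_i|\mathbf v_i|^2=n\rho^2\sum_{j\le r}w_j\le\big(n\rho R_r(\delta)/\delta\big)^2.$$

The function $\ell_i(t)=L(Y_i,f_r(\mathbf x_i)+t)-L(Y_i,f_r(\mathbf x_i))$ is $M$-Lipschitz on $\{h(\mathbf x_i):h\in\mathcal G\}=[-|\mathbf v_i|,|\mathbf v_i|]$. Apply Lemma A.1 to $\phi_i=(\mathbb E\ell_i-\ell_i)/(2M)$ and use (2). With probability at least $1-\iota$, every $h\in\mathcal G$ satisfies

$$(\mathcal E-\widehat{\mathcal E})(f_r+h)-(\mathcal E-\widehat{\mathcal E})(f_r)\le\frac{2M\sigma}{n}\sqrt{2\log(2/\iota)}\le\frac{qR_r(\delta)}{\delta}\rho\le\frac{c_0}{2}s\rho. \tag{6}$$

We work on this event.

**Bounding the bias.** Let $h=\sum_{j\le r}h_j\psi_j\in\mathcal G$, so that $\sum_j(1+\lambda/\mu_j)h_j^2\le\rho^2$. Since $t^{2-2\eta}\le1+t$ for $t>0$, the Cauchy–Schwarz inequality and (4) give

$$\lambda|\langle f_r,h\rangle_K|=\lambda^\eta\Big|\sum_{j\le r}\xi_j^*\mu_j^{-\eta}\cdot(\lambda/\mu_j)^{1-\eta}h_j\Big|\le as\rho. \tag{7}$$

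Moreover, $\mathcal E(f_r)-\mathcal E(f^*)\le c_0'B_r\le c_0's\rho$, by Assumption 3.1 and $A\ge1$.

**Locating the estimator.** The function $\widehat h=\widehat f_{\lambda,r}-f_r$ minimizes over $\mathcal H_{K_r}$ the convex function

$$J(h)=\widehat{\mathcal E}(f_r+h)-\widehat{\mathcal E}(f_r)+2\lambda\langle f_r,h\rangle_K+\lambda\|h\|_K^2.$$

The choice of $A$ ensures $(c_0/2+2a+c_0')s\rho<\bar c\rho^2$. The three preceding bounds therefore yield

$$J(h)>\mathcal E(f_r+h)-\mathcal E(f^*)+\lambda\|h\|_K^2-\bar c\rho^2\qquad\text{for all }h\in\mathcal G. \tag{8}$$

By Assumption 3.1 and (3), the right side is at least $\bar c\,(\|h\|_n^2+\lambda\|h\|_K^2-\rho^2)$. So $J>0$ on the boundary of $\mathcal G$. On the other hand, $J(\widehat h)\le J(0)=0$, so $J\le0$ on the segment from $0$ to $\widehat h$. This segment cannot meet the boundary, and hence $\widehat h\in\mathcal G$. Taking $h=\widehat h$ in (5) and (8) gives

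$$\|\widehat f_{\lambda,r}-f^*\|_n^2\le(A^2+1)s^2,\qquad\mathcal E(\widehat f_{\lambda,r})-\mathcal E(f^*)\le A^2s^2.$$

**The case $s>s_0$.** Here $\lambda>s_0^2$, and it suffices to bound both errors by a constant. The inequality $\widehat{\mathcal E}(f)\ge\widehat{\mathcal E}(0)-\kappa M\|f\|_K$ holds near $0$ by the Lipschitz condition, and hence everywhere by convexity. Comparing the penalized risks of $\widehat f_{\lambda,r}$ and $0$ gives $\|\widehat f_{\lambda,r}\|_K\le\kappa M/\lambda$. So $\widehat f_{\lambda,r}$, $f_n$ and their difference have norm at most $a'=a+\kappa M/s_0^2$. Since $f_n=f^*$ on the design, the two errors are at most $(\kappa a')^2$ and $M_{L,a'}\kappa a'$. $\square$

*Proof of Theorem 3.3.* Orthogonal projection onto $\mathcal H_{K_n}=\operatorname{span}\{K(\cdot,\mathbf x_i)\}$ preserves the values on the design and does not increase the norm, so $\widehat f_\lambda=\widehat f_{\lambda,n}$. The proof above used the second inequality of Assumption 3.1 only for $\mathcal E(f_r)-\mathcal E(f^*)$, which vanishes when $r=n$. $\square$

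#### A.2.1 Proof of Lemma A.1

For $\mathbf p\in\mathbb R^r$ and $0\le k\le n$, define

$$Z_k(\mathbf p)=\max_{|\mathbf z|\le1}\Big\{\langle\mathbf p,\mathbf z\rangle+\sum_{i\le k}\phi_i(\langle\mathbf v_i,\mathbf z\rangle)\Big\}.$$

This is $1$-Lipschitz in $\mathbf p$, and it is nonnegative because $\mathbf z=0$ is allowed. We show by induction on $k$ that

$$\mathbb E\cosh Z_k(\mathbf p)\le\cosh|\mathbf p|\prod_{i\le k}\cosh|\mathbf v_i|\qquad\text{for all }\mathbf p. \tag{9}$$

The case $k=0$ holds because $Z_0(\mathbf p)=|\mathbf p|$. For $k\ge1$, condition on $\phi_1,\dots,\phi_{k-1}$, and define $m$ and $\tau$ by the two equations

$$Z_{k-1}(\mathbf p\pm\mathbf v_k)=m\pm\tau.$$

These numbers do not depend on $\phi_k$, and $|\tau|\le|\mathbf v_k|$. Given $|\mathbf z|\le1$, write $t=\langle\mathbf v_k,\mathbf z\rangle$ and $F=\langle\mathbf p,\mathbf z\rangle+\sum_{i<k}\phi_i(\langle\mathbf v_i,\mathbf z\rangle)$. Then $F\pm t\le m\pm\tau$ for both signs, that is, $F+|t-\tau|\le m$. Since $\phi_k(t)\le\phi_k(\tau)+|t-\tau|$, we get $F+\phi_k(t)\le m+\phi_k(\tau)$. Maximizing over $\mathbf z$ gives

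$$0\le Z_k(\mathbf p)\le m+\phi_k(\tau). \tag{10}$$

The variable $\phi_k(\tau)$ is centered and lies in $[-|\tau|,|\tau|]$. Bounding the convex function $\cosh(m+\cdot)$ by its chord on this interval, we obtain

$$\mathbb E\big[\cosh Z_k(\mathbf p)\mid\phi_1,\dots,\phi_{k-1}\big]\le\frac12\sum_\pm\cosh(m\pm\tau)=\frac12\sum_\pm\cosh Z_{k-1}(\mathbf p\pm\mathbf v_k).$$

Take expectations and apply the induction hypothesis at $\mathbf p\pm\mathbf v_k$. Then (9) follows from

$$\frac12\sum_\pm\cosh|\mathbf p\pm\mathbf v_k|\le\frac12\sum_\pm\cosh\big(|\mathbf p|\pm|\mathbf v_k|\big)=\cosh|\mathbf p|\cosh|\mathbf v_k|.$$

The last inequality holds because $\cosh\sqrt t=\sum_{j\ge0}t^j/(2j)!$ is convex on $[0,\infty)$, and the two numbers $|\mathbf p\pm\mathbf v_k|^2$ lie between the two numbers $(|\mathbf p|\pm|\mathbf v_k|)^2$ and have the same sum.

Finally, for $\theta>0$, apply (9) with $\mathbf p=0$ to the vectors $\theta\mathbf v_i$ and the functions $\theta\phi_i(\cdot/\theta)$. As $\cosh t\le e^{t^2/2}$, we get $\mathbb E\cosh(\theta Z_n(0))\le e^{\theta^2\sigma^2/2}$. For $y>0$, Markov's inequality with $\theta=y/\sigma^2$ gives $\mathbb P(Z_n(0)>y)\le2e^{-y^2/(2\sigma^2)}$. Take $y=\sigma\sqrt{2\log(2/\iota)}$. $\square$

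### A.3 Proof of Corollary 4.2

The choices of $N$ and $\lambda$ give

$$\lambda^{2\eta}=C_1^{2\eta}N^{-2\gamma\alpha},\qquad N^{-2\gamma\alpha}=\frac{q^2N}{n}=\Big(\frac{q^2}{n}\Big)^{\frac{2\gamma\alpha}{2\gamma\alpha+1}},$$

so it suffices to bound both errors by $C\lambda^{2\eta}$. If $\lambda>1$, the argument for the case $s>s_0$ bounds them by a constant. Assume therefore that $\lambda\le1$, so that $N\ge1$.

We have $\sum_{j\le r}\min\{1,\mu_j/\lambda\}\le C_2N$ with $C_2=2+c_1/(\alpha-1)$. For $\gamma>1$, this follows from $r\le2N$. For $\gamma\le1$, we have $\lambda\ge N^{-\alpha}$, and the sum is at most $\lceil N\rceil+c_1N^\alpha\int_N^\infty t^{-\alpha}dt$. Hence, for large $C_1$,

$$\frac{q^2R_r^2(\sqrt\lambda)}{\lambda}\le\frac{C_2q^2N}{n}\le\frac{c_0^2}{4}\lambda^{2\eta}.$$

Thus $\sqrt\lambda$ satisfies (2), and $\delta_{n,r}^2\le\lambda$. If $r=n$, then $B_r=0$. Otherwise, again for large $C_1$,

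$$B_r\le u^2\mu_{r+1}^{2\gamma}\le u^2c_1^{2\gamma}N^{-2\gamma\alpha}\le\lambda^{2\eta}\le\lambda.$$

Theorem 4.1 now gives the bound $C\lambda^{2\eta}$. $\square$

## B Proof of Proposition 4.3

We use the maximal-likelihood form of the volume argument (cf. Esposito & Gastpar, 2021). Define $t>0$ by $kt^2=\min\{k/n,u^2\mu_k^{2\gamma}\}$. Draw $\xi$ uniformly from $Q=[-t,t]^k$, and let $f^*=\sum_{j\le k}\xi_j\psi_j$, which belongs to $\mathcal F$.

The data are equivalent to the scores $\frac1n\sum_iY_i\psi_j(\mathbf x_i)$, $1\le j\le n$. Given $\xi$, the first $k$ scores have the $N(\xi,\mathbf I_k/n)$ density $p_\xi$. The remaining scores are independent noise, and we condition on them and on any randomness of the estimator. Let $\widetilde\xi=(\langle\widetilde f,\psi_j\rangle_n)_{j\le k}$, so that $\|\widetilde f-f^*\|_n\ge|\widetilde\xi-\xi|$.

A ball of radius $\varrho=t\sqrt k/10$ in $\mathbb R^k$ has volume at most $(2\pi e\varrho^2/k)^{k/2}\le(t/2)^k$. Integrating first over $\xi$ and then using $t\le n^{-1/2}$, we find

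$$\mathbb P\big(|\widetilde\xi-\xi|<\varrho\big)\le\frac{(t/2)^k}{(2t)^k}\int_{\mathbb R^k}\max_{\xi\in Q}p_\xi(\mathbf z)\,d\mathbf z=4^{-k}\Big(1+2t\sqrt{\frac n{2\pi}}\Big)^k\le\frac12.$$

Hence some $\xi\in Q$ satisfies $\mathbb P(\|\widetilde f-f^*\|_n^2\ge\varrho^2)\ge\frac12$. Since $\varrho^2=kt^2/100$, the proposition follows. $\square$
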